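# The Price of a Surrogate Likelihood in Reward-Biased Neural Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** NeuralRBMLE trains a network on the log-likelihood of an exponential family chosen by the user. Unless this surrogate is Gaussian, the network is fitted to a nonlinear transform of the reward function, which need not belong to the space of the neural tangent kernel (NTK). We ask which networks can absorb this transform. ReLU networks of depth at least three can: NeuralRBMLE has regret $\widetilde O(\widetilde d\sqrt T)$, where $\widetilde d$ is the effective dimension, for every surrogate and every $\frac12$-Hölder reward. The bound involves neither a kernel norm nor the input dimension, and no schedule of the reward bias improves it in the worst case. It rests on a new inequality: on any set of contexts, the regularized NTK complexity of a $\frac12$-Hölder function is at most the effective dimension times a logarithmic factor. Other networks fail. At depth two, every non-Gaussian exponential family can cause linear regret. For kernels of smoothness $s>1$ and bounded effective dimension, the worst surrogate gives regret $\widetilde\Theta(T^{1-1/(2s)})$.

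## 1 Introduction

Reward-biased maximum likelihood estimation (RBMLE) explores by tilting the likelihood toward models that promise large rewards [2]. After its adaptation to multi-armed and linear bandits [3, 4], Hung and Hsieh [1] combined it with wide neural networks. Since the reward distribution is unknown, their algorithm, NeuralRBMLE, uses a *surrogate* log-likelihood $rf-b(f)$, where $r$ is the reward and $f$ is the network output. They state a regret bound of $\widetilde O(\widetilde d\sqrt T)$ for every strongly convex and smooth $b$.

The choice of $b$ also determines what is estimated. If the mean reward is $h$, the expected surrogate likelihood is maximized at $(b')^{-1}\circ h$. Neural bandit analyses assume that $h$ has a small NTK norm, and this assumption does not pass to such a composition. This leads to three questions.

- *Can the network absorb the transform?* The regret should not depend on the NTK norm of $(b')^{-1}\circ h$, which may be infinite.
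- *Does the architecture matter?* Existing bounds see the depth and the activation only through the effective dimension and the norm of $h$.
- *What is the price when the network cannot absorb it?*

We answer these questions in the NTK regime. The contributions are as follows.

- We prove that for ReLU networks of depth at least three, every $\frac12$-Hölder function $u$ satisfies $\mathbf u^\top(\mathbf H+\lambda\mathbf I)^{-1}\mathbf u=\widetilde O(\widetilde d)$, where $\mathbf H$ is the NTK matrix. The contexts are arbitrary and the constant is free of the input dimension (Theorem 1).
- We deduce that NeuralRBMLE, unmodified, has regret $\widetilde O(\widetilde d\sqrt T)$ for every surrogate and every $\frac12$-Hölder reward (Theorem 2). To our knowledge, this is the first such bound for a neural bandit algorithm that needs no kernel norm of the reward. It is tight for every bias schedule, even without noise (Theorem 3).
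- We show that the surrogate alone destroys this rate for other networks (Theorem 4).

The table shows the resulting worst-case regret under the best bias schedule, when $\lambda=1$ and both $\widetilde d$ and the NTK norm of $h$ are at most logarithmic in $T$.

| Kernel | Surrogate | Regret |
|---|---|---|
| ReLU, depth $\ge3$ | any | $\widetilde O(\sqrt T)$ |
| ReLU, depth 2 | any non-Gaussian exponential family | $\Omega(T)$ |
| smoothness $s>1$ | worst admissible | $\widetilde\Theta(T^{1-1/(2s)})$ |
| analytic | any non-Gaussian exponential family | $\ge T^{1-\epsilon}$ for infinitely many $T$ |

**Notations.** We write $|\cdot|$ for the Euclidean norm and $l_n=\log(2+n/\lambda)$. Unless stated otherwise, the positive constants $c,C$ depend only on the kernel, the exponents $s,q$, and the surrogate parameters $L_b,U_b,|b'(0)|$. They never depend on the input dimension, the number of arms, $T$, $\lambda$, or the contexts.

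## 2 Problem Formulation

### 2.1 Contextual Bandits with Hölder Rewards

Let $\mathcal X$ be a subset of the unit sphere of $\mathbb R^d$. In round $t\le T$, the learner sees $K$ contexts in $\mathcal X$, which may depend on the past. It selects one, $x_t$, and receives $r_t=h(x_t)+\epsilon_t$. Here $h:\mathcal X\to[0,1]$ is unknown, and $\epsilon_t$ is conditionally centered and $\nu$-sub-Gaussian. With $x_t^*$ the best offered context, the regret is
$$\mathcal R(T)=\sum_{t\le T}\big(h(x_t^*)-h(x_t)\big).$$
A function $h$ is *$(q,B)$-Hölder* if $|h(x)-h(y)|\le B|x-y|^q$ for all $x,y$ in its domain.

### 2.2 Neural Tangent Kernels

A wide network trained near its initialization is described by its NTK [5]. On the sphere this has the form
$$k(x,y)=\kappa(\langle x,y\rangle),\qquad \kappa(\rho)=\sum_{j\ge0}a_j\rho^j,\qquad a_j\ge0,\quad\kappa(1)<\infty .$$
Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|$, and let $k_x=k(x,\cdot)$. For $s>0$, consider the roughness and smoothness conditions
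$$(\mathrm R_s):\ a_j\ge c(j+1)^{-1-s},\qquad\qquad(\mathrm S_s):\ \sum_{i\ge j}a_i\le C(j+1)^{-s},$$
each required for all $j\ge0$. A kernel satisfying both has *smoothness $s$*. Under $(\mathrm S_s)$ with $s\neq1$, every $h\in\mathcal H$ is $(\min\{s,1\},C\|h\|)$-Hölder (Lemma 2).

The *ReLU kernel of depth $L$* is the NTK of the network in [1], which has $L-1$ hidden layers and no bias terms. For $L\ge3$ it has smoothness $\frac12$ (Lemma 1).

Fix $\lambda\in(0,1]$. Let $\gamma=\log\det(\mathbf I+\mathbf H_T/\lambda)$, where $\mathbf H_T$ is the kernel matrix of $x_1,\dots,x_T$. The effective dimension $\widetilde d$ of [1] is the same log-determinant over all $TK$ offered contexts, divided by $\log(1+TK/\lambda)$. Hence
$$\gamma\le\widetilde d\,\log(1+TK/\lambda).$$

## 3 An Overview of NeuralRBMLE

- **Surrogates.** A twice differentiable $b:\mathbb R\to\mathbb R$ is *admissible* if $L_b\le b''\le U_b$, where we take $0<L_b\le1\le U_b$. This is the class in [1], and all surrogates below belong to it. We call $b$ an *exponential family* if it is also the log-Laplace transform of a positive measure. It is *Gaussian* if it is quadratic. The experiments in [1] include the non-Gaussian family $b(z)=z^2/2+\log(1+e^z)$.

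- **The index.** In the NTK regime, the regularized surrogate likelihood is
$$\ell_t(f)=\sum_{i<t}\big(r_if(x_i)-b(f(x_i))\big)-\frac\lambda2\|f\|^2,\qquad f\in\mathcal H.$$
A *schedule* is a positive nondecreasing sequence $\alpha(t)$. Let $\widehat f_t$ maximize $\ell_t(f)$, and let $f_{t,x}$ maximize $\ell_t(f)+\alpha(t)f(x)$. The gradient-ascent variant in [1] ranks contexts by $\ell_t(f_{t,x})+\alpha(t)\zeta(t)f_{t,x}(x)$, where we allow any $\zeta(t)\ge1$. Equivalently, it maximizes
$$I_t(x)=f_{t,x}(x)-\frac{\ell_t(\widehat f_t)-\ell_t(f_{t,x})}{\alpha(t)\zeta(t)}.$$

- **The surrogate moves the target.** Put
$$\psi=(b')^{-1},\qquad u=\psi\circ h .$$
Then $r_t=b'(u(x_t))+\epsilon_t$, so $\widehat f_t$ estimates $u$. The proof in [1, Appendix C.1] bounds the distance from $\widehat f_t$ to $h$ using the confidence ellipsoid for ridge regression [9]. That step requires $b'(z)=z$.

**Remark 1.** Our upper bound allows the selected context to maximize $I_t$ only up to an error $\varepsilon$. Finite width and finitely many gradient steps enter through $\varepsilon$, which is the subject of [1, Lemmas 12–13]. We claim no new width bound. The lower bounds concern $\varepsilon=0$.

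**Remark 2.** Assumption 1 of [1] asks that the kernel matrix of all contexts dominate $\lambda\mathbf I$. Read literally, it forces $\widetilde d\log(1+TK/\lambda)\ge TK\log2$, which makes the bound trivial. The accompanying discussion asks only for positive definiteness. We need neither condition.

## 4 Hölder Functions in the NTK Regime

For a positive semidefinite matrix $\mathbf A$, let $d_\lambda(\mathbf A)=\operatorname{tr}\big(\mathbf A(\mathbf A+\lambda\mathbf I)^{-1}\big)$. This is at most $\log\det(\mathbf I+\mathbf A/\lambda)$.

**Theorem 1.** *Assume $(\mathrm R_s)$, let $0<q\le\min\{s,1\}$, and put $\vartheta=q/s$. Let $x_0,\dots,x_n$ be unit vectors, with $n\ge1$ and repetitions allowed, and let $\mathbf H$ be the kernel matrix of $x_1,\dots,x_n$. If $u$ is $(q,B)$-Hölder on these points and $|u|\le B$, then some $g\in\mathcal H$ satisfies*
$$n\,(g-u)^2(x_0)+\sum_{i=1}^n(g-u)^2(x_i)+\lambda\|g\|^2\ \le\ CB^2\,l_n^{1+q}\,n^{1-\vartheta}\big(\lambda(1+d_\lambda(\mathbf H))\big)^{\vartheta}.\tag{1}$$
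*This also holds, with $s=\frac12$, for the ReLU kernel of depth two if the points have pairwise nonnegative inner products.*

The proof is in Appendix B. Write $\mathbf u=(u(x_i))_{i=1}^n$. The minimum over $g$ of the last two terms on the left of (1) is $\lambda\mathbf u^\top(\mathbf H+\lambda\mathbf I)^{-1}\mathbf u$. For ReLU kernels of depth $L\ge3$ and $q=\frac12$, we therefore obtain
$$\mathbf u^\top(\mathbf H+\lambda\mathbf I)^{-1}\mathbf u\ \le\ CB^2\,l_n^{3/2}\,\big(1+d_\lambda(\mathbf H)\big).\tag{2}$$
Neural bandit bounds carry two complexity terms, the norm of the reward and the effective dimension. Inequality (2) bounds the regularized form of the first by the second.

The proof has three steps.

- (a) *Smoothing without dimension.* We extend $u$ so that it is Hölder for a seminorm in which a Gaussian vector has size $O(\sqrt{\log n})$. The heat semigroup then splits $u$ into scales.
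- (b) *Quadratic forms.* Each piece is a quadratic form $\langle\phi(x),W\phi(x)\rangle$ in the features of a Gaussian kernel, with $W$ of small operator norm. Its norm for the squared kernel is controlled by the Hilbert–Schmidt norm of $W$, which is infinite.
- (c) *Compression.* We keep only the part of $W$ that meets the leading eigenspace of the data. The squared Hilbert–Schmidt norm is then proportional to the dimension of that space, and the error is controlled by the remaining eigenvalues. Together these form an effective dimension.

**Remark 3.** Inequality (2) also applies to regression. On any fixed design with independent noise of variance $\nu^2$, NTK ridge regression has mean squared error at most $\big(\lambda\mathbf u^\top(\mathbf H+\lambda\mathbf I)^{-1}\mathbf u+\nu^2d_\lambda(\mathbf H)\big)/n$. This is $\widetilde O(d_\lambda(\mathbf H)/n)$ for every $\frac12$-Hölder target.

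## 5 Regret Analysis under Surrogate Likelihoods

**Theorem 2.** *Assume $(\mathrm R_s)$. Let $h$ be $(q,B)$-Hölder with $0<q\le\min\{s,1\}$ and $B\ge1$, and put $\vartheta=q/s$. For every admissible $b$ and every schedule, with probability at least $1-\delta$,*
$$\mathcal R(T)\le C\Big((1+\alpha(T))\gamma+\beta^2\sum_{t\le T}\frac1{\alpha(t)}+\varepsilon T\Big),$$
*where*
$$\beta^2=\nu^2\Big(\gamma+\log\frac1\delta\Big)+B^2l_T^{1+q}\,T^{1-\vartheta}(\lambda\gamma)^\vartheta .$$
*In particular, for a ReLU kernel of depth $L\ge3$, a $(\frac12,B)$-Hölder reward, and $\alpha(t)=\sqrt t$,*
$$\mathcal R(T)\le C\sqrt T\Big(\big(1+\nu^2+\lambda B^2l_T^{3/2}\big)\,\widetilde d\log(1+TK/\lambda)+\nu^2\log\frac1\delta\Big)+C\varepsilon T.\tag{3}$$
*Bound (3) also holds for $L=2$ if the contexts have pairwise nonnegative inner products.*

The proof is in Appendix C. Since members of $\mathcal H$ are $\frac12$-Hölder, (3) establishes the rate stated in [1] for $L\ge3$, up to logarithms. It also covers every Lipschitz reward. The algorithm needs neither $B$ nor $\nu$.

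For general $\vartheta$, take $\lambda=1$ and $\varepsilon=0$, and suppose $\gamma\le\Gamma\le T$. The constant schedule $\alpha=T^{1-\vartheta/2}\Gamma^{(\vartheta-1)/2}$ gives
$$\mathcal R(T)=\widetilde O\big(\Gamma^{(1+\vartheta)/2}\,T^{1-\vartheta/2}\big).\tag{4}$$

For the lower bounds, an *instance of size $M$* is a noiseless two-armed problem whose context sequence is fixed in advance and contains at most $M$ distinct points. With $\lambda=1$, such an instance has $\widetilde d\le CM$ and $\gamma\le CM\log T$.

**Theorem 3.** *Let the kernel have smoothness $s<1$. Let $0<q\le s$, $\vartheta=q/s$, $\lambda=1$, and $b(z)=z^2/2$. For every schedule and all $M\ge C$ and $T\ge CM$, there is an instance of size $2M+2$ with a $(q,1)$-Hölder reward on which*
$$\mathcal R(T)\ge c\min\big\{T,\ M^{(1+\vartheta)/2}\,T^{1-\vartheta/2}\big\}.$$

Thus (4) is tight in both parameters, up to logarithms, for ReLU kernels of depth $L\ge3$. In particular, $\frac12$ is the smallest Hölder exponent that permits regret $\widetilde O(\widetilde d\sqrt T)$.

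In the next theorem the reward belongs to $\mathcal H$, so the surrogate is the only source of misspecification.

**Theorem 4.** *Let $\lambda=1$ and $a_0,a_1>0$, and fix any schedule.*

*(a) Let $k$ be the ReLU kernel of depth two, and let $b$ be any non-Gaussian exponential family. For all large $T$, some instance of size 18 has an affine reward with $\|h\|\le C$ and $\mathcal R(T)\ge cT$.*

*(b) Assume $(\mathrm S_s)$ with $s>1$. For all large $T$, there are a smooth $b$ with $b'(0)=0$ and $\frac23\le b''\le2$, and an instance of size $C$ with an affine reward, such that $\|h\|\le C$ and $\mathcal R(T)\ge cT^{1-1/(2s)}$.*

*(c) Assume $a_j\le Ce^{-cj}$ and $a_{2j}>0$ for all $j$. Let $b$ be any non-Gaussian exponential family, and let $\epsilon\in(0,1)$. For infinitely many $T$, some instance of size $C\log T$ has $\|h\|\le C\sqrt{\log T}$ and $\mathcal R(T)\ge T^{1-\epsilon}$.*

*In (a) and (c), the constants may depend on $b$ and $\epsilon$.*

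Theorems 3 and 4 are proved in Appendix D. For kernels of smoothness $s>1$, members of $\mathcal H$ are Lipschitz, so (4) applies with $\vartheta=1/s$ and matches part (b). The transition therefore occurs at $s=1$. For example, the two-layer squared-ReLU kernel satisfies $(\mathrm S_{3/2})$, and the Gaussian kernel satisfies the hypothesis of (c).

**Remark 4.** Positive definiteness of the kernel matrix does not prevent (a). Every comparison that causes regret in the proof is strict. The decisions therefore survive a small perturbation after which no two contexts are parallel, while $\widetilde d$ and $\|h\|$ stay bounded. Under the nontrivial reading in Remark 2, the bound stated in [1] thus fails in the NTK regime at depth two.

## 6 Related Work

NeuralUCB [6], NeuralTS [7], and the algorithms of Kassraie and Krause [8] assume a bound on the NTK norm of the reward. So does the analysis of kernel UCB in [10].

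For a reward within $\epsilon$ of a function of norm $S$, the standard misspecified analysis adds $S\sqrt{\gamma T}+\epsilon\sqrt\gamma\,T$ to the regret [11, 12]. Uniform approximation of a $\frac12$-Hölder function on the sphere can require $S$ of order $\epsilon^{1-d}$. This route gives $\sqrt\gamma\,T^{1-1/(2d)}$, however small $\gamma$ is, whereas (3) gives $\widetilde O(\gamma\sqrt T)$. Maran and Szepesvári [13] sharpen misspecified kernel guarantees for certain kernels and algorithms. Their bounds still take the approximation error as an input, while Theorem 1 bounds it through $\gamma$.

Approximation outside the RKHS has been studied for Sobolev kernels [14], for ridge regression over Hölder classes [15], and for Gaussian kernels on sets of low box-counting dimension [16]. Those results work in a fixed ambient dimension and impose conditions on the design. Lee and Javidi [17] use embeddings of an RKHS into smoothness classes, which is the direction opposite to (2). The spectra of deep ReLU kernels were determined in [18, 19], and the missing odd frequencies at depth two were observed in [20].

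Our proof combines McShane's extension, a Calderón-type formula for the heat semigroup, and Berezin's representation of a Gaussian average as a quadratic form. The use of rank to bound a norm for a squared kernel is inspired by Vybíral's refinement of the Schur product theorem [21]. Theorem 3 makes many small errors add up coherently, as the linear constructions in [11, 22] do.

## 7 Conclusion

A surrogate likelihood is harmless when the kernel is rough enough that its effective dimension already pays for all Hölder functions. Deep ReLU kernels have this property. Smoother kernels and the two-layer ReLU kernel do not.

The results have several limits. They concern the NTK regime, and (3) is sublinear only when $\widetilde d\ll\sqrt T$, a restriction that Theorem 3 shows to be necessary for this algorithm. The lower bounds apply to NeuralRBMLE with $\lambda=1$; they say nothing about other methods, such as adaptive partitioning [23]. For $s>1$ we match the exponent of $T$ but not that of $\widetilde d$. The surrogate in Theorem 4(b) depends on $T$, and the dimension-free rate for a fixed exponential family and such a kernel remains open.

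# Appendix

## A Supporting Lemmas on Kernels

Let $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$. Let $\kappa_1$ be its antiderivative with $\kappa_1(0)=1/\pi$, so that $\kappa_1(1)=1$. Put $\Sigma^1=\rho$ and $\Sigma^{l+1}=\kappa_1(\Sigma^l)$. Unrolling the recursion in [1, Definition 1] gives the ReLU kernel of depth $L$:
$$2\kappa=\Sigma^L+\sum_{l=1}^L\Sigma^l\prod_{i=l}^{L-1}\kappa_0(\Sigma^i).\tag{5}$$
The next lemma is essentially known [18–20]. We include a proof of the form we need.

**Lemma 1.** *For $L\ge3$, the ReLU kernel has smoothness $\frac12$. For $L=2$, the odd part of $\kappa$ is $\frac34\rho$, and $a_{2j}\ge c(j+1)^{-3/2}$ for all $j\ge0$.*

*Proof.* All series in (5) have nonnegative coefficients, and $a_0>0$. The odd coefficients of $\arcsin$ are of order $j^{-3/2}$. For $L=2$, the claims follow from $\kappa=\kappa_1+\rho\kappa_0/2$.

For $L\ge3$, the term $l=1$ dominates $2^{3-L}\rho\,\kappa_0(\rho)\big(\frac12+\frac{\rho}{2\pi}\big)$ coefficientwise, which gives $(\mathrm R_{1/2})$. Since $\kappa_1(\rho)\ge\rho$, every factor in (5) lies in $[1-C\sqrt{1-\rho},1]$ for $\rho\in[0,1]$. Hence, for $j\ge1$,
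$$(1-e^{-1})\sum_{i\ge j}a_i\le\kappa(1)-\kappa(1-1/j)\le Cj^{-1/2}.\qquad\blacksquare$$

Let $G_\tau(x,y)=\exp(-|x-y|^2/(4\tau))$. We write $k'\preceq k$ if $k-k'$ is a positive semidefinite kernel.

**Lemma 2.**

*(i) Under $(\mathrm R_s)$, we have $\int_0^4\tau^sG_\tau\frac{d\tau}\tau\preceq Ck$ on the sphere, and $\kappa'(1-v)\ge cv^{s-1}$ for $0<v\le\frac12$.*

*(ii) Under $(\mathrm S_s)$, for a fixed positive integer $p\ne s$ and $0<v\le4$,*
$$\sum_ja_j\min\{1,(jv)^p\}\le Cv^{\min\{s,p\}}.$$
*In particular, $\|k_x-k_y\|\le C|x-y|^{\min\{s,1\}}$ if $s\neq1$.*

*Proof.* (i) On the sphere, $G_\tau=e^{-(1-\rho)/(2\tau)}$. Substituting $z=1/(2\tau)$, the coefficient of $\rho^j$ in the integral is
$$\frac{2^{-s}}{j!}\int_{1/8}^\infty z^{j-s-1}e^{-z}\,dz.$$
It is finite for every $j$, and at most $\Gamma(j-s)/j!\le Cj^{-1-s}$ for $j>s+1$. It is therefore at most $Ca_j$. For the derivative, keep the terms $1\le j\le1/v$ in $\sum_jja_j(1-v)^{j-1}$.

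(ii) The sum equals
$$\int_0^1pz^{p-1}\sum_{j>z/v}a_j\,dz\le C\int_0^1z^{p-1}\min\{1,(v/z)^s\}\,dz\le Cv^{\min\{s,p\}}.$$
Finally, $\|k_x-k_y\|^2=2\sum_ja_j(1-\rho^j)$ and $1-\rho^j\le\min\{2,\,j|x-y|^2/2\}$. ∎

## B Proof of Theorem 1

By scaling, take $B=1$. Define $\tau_0\in(0,1]$ by
$$\tau_0^s=\frac{\lambda(1+d_\lambda(\mathbf H))}{2n}.$$

**Step 1: extension.** Define a seminorm on $\mathbb R^d$ by
$$|y|_*=\max_{x_i\ne x_j}\frac{\langle y,x_i-x_j\rangle}{|x_i-x_j|},$$
with $|y|_*=0$ if all points coincide. Then $|x_i-x_j|_*=|x_i-x_j|$. For a standard Gaussian vector $Z$, the Gaussian maximal inequality gives $\mathbb E|Z|_*\le\omega$, where $\omega=2\sqrt{\log(n+1)}\ge1$.

Extend $u$ to $\mathbb R^d$ by
$$u(y)=\min\Big\{1,\ \min_i\big(u(x_i)+|y-x_i|_*^q\big)\Big\}.$$
This preserves the given values, and it satisfies $|u|\le1$ and $|u(y)-u(y')|\le|y-y'|_*^q$. Let $P_\tau w(x)=\mathbb E\,w(x+\sqrt\tau Z)$. By Jensen's inequality,
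$$\|u-P_\tau u\|_\infty\le\omega^q\tau^{q/2}.$$

**Step 2: decomposition.** Let $w_\tau=u-P_\tau u$ for $\tau\le1$, and $w_\tau=u$ for $1<\tau\le2$. In both cases $\|w_\tau\|_\infty\le\omega^q\tau^{q/2}$. Since $P_\tau P_\tau=P_{2\tau}$,
$$\int_{\tau_0}^2P_\tau w_\tau\frac{d\tau}\tau=\int_{\tau_0}^{2\tau_0}P_\tau u\,\frac{d\tau}\tau .$$
Therefore
$$\Big\|u-\frac1{\log2}\int_{\tau_0}^2P_\tau w_\tau\frac{d\tau}\tau\Big\|_\infty\le\omega^q(2\tau_0)^{q/2}.\tag{6}$$

**Step 3: one scale.** Fix $\tau\in[\tau_0,2]$. Let $\phi(x)\in L^2(\mathbb R^d)$ be the square root of the density of $\mathcal N(x,\tau\mathbf I)$, and let $W$ be multiplication by $w_\tau$. Then
$$\langle\phi(x),\phi(y)\rangle=G_{2\tau}(x,y),\qquad P_\tau w_\tau(x)=\langle\phi(x),W\phi(x)\rangle .$$

The nonzero eigenvalues $\mu_j$ of $\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i)$ are those of the matrix $\mathbf G_{2\tau}=(G_{2\tau}(x_i,x_j))_{i,j=1}^n$. Let $\Pi$ be the orthogonal projection onto the span of $\phi(x_0)$ and the eigenvectors with $\tau^s\mu_j>\lambda$. Put
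$$Q=I-\Pi,\qquad m_\tau=\operatorname{rank}\Pi,\qquad e_\tau(x)=\|Q\phi(x)\|_{L^2}^2\in[0,1].$$
Then $e_\tau(x_0)=0$, and $\sum_ie_\tau(x_i)$ is at most the sum of the eigenvalues with $\tau^s\mu_j\le\lambda$. Hence
$$\lambda m_\tau+\tau^s\sum_{i=1}^ne_\tau(x_i)\le\lambda+\sum_j\min\{\lambda,\tau^s\mu_j\}\le\lambda\big(1+2d_\lambda(\tau^s\mathbf G_{2\tau})\big).\tag{7}$$

Let $A=W-QWQ=\Pi W+QW\Pi$, and define $g_\tau(x)=\langle\phi(x),A\phi(x)\rangle$. The map $x\mapsto\phi(x)\otimes\phi(x)$ is a feature map for $G_{2\tau}^2=G_\tau$. The two summands of $A$ have orthogonal ranges and rank at most $m_\tau$. Thus the norm of $g_\tau$ in the RKHS of $G_\tau$, and its error, satisfy
$$\|g_\tau\|_{G_\tau}^2\le\|A\|_{\mathrm{HS}}^2\le2\omega^{2q}\tau^qm_\tau,\qquad|g_\tau-P_\tau w_\tau|\le\omega^q\tau^{q/2}e_\tau.\tag{8}$$
All these objects are Borel functions of $\tau$.

**Step 4: summing the scales.** From now on, integrals run over $[\tau_0,2]$. Set $g=\frac1{\log2}\int g_\tau\frac{d\tau}\tau$. For unit vectors $y_i$ and reals $c_i$, the Cauchy–Schwarz inequality gives
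$$\Big|\sum_ic_ig(y_i)\Big|^2\le C\int\tau^{-s}\|g_\tau\|^2_{G_\tau}\frac{d\tau}\tau\cdot\int\tau^s\sum_{i,j}c_ic_jG_\tau(y_i,y_j)\frac{d\tau}\tau .$$
By Lemma 2(i), the last integral is at most $C\|\sum_ic_ik_{y_i}\|^2$. So $g\in\mathcal H$, and by (8),
$$\|g\|^2\le C\omega^{2q}\int\tau^{q-s}m_\tau\frac{d\tau}\tau.\tag{9}$$

Ordering the two integration variables and using $e_\tau\le1$ for the smaller one gives
$$\Big(\int\tau^{q/2}e_\tau(x)\frac{d\tau}\tau\Big)^2\le\frac4q\int\tau^qe_\tau(x)\frac{d\tau}\tau.$$
With (6) and (8), this yields
$$(g-u)^2(x)\le C\omega^{2q}\Big(\tau_0^q+\int\tau^qe_\tau(x)\frac{d\tau}\tau\Big).\tag{10}$$
Since $\tau^{q-s}\le\tau_0^{q-s}$, inequalities (7), (9) and (10) bound the left side of (1) by
$$C\omega^{2q}\Big(n\tau_0^q+\tau_0^{q-s}\lambda\int\big(1+d_\lambda(\tau^s\mathbf G_{2\tau})\big)\frac{d\tau}\tau\Big).\tag{11}$$

The function $d_\lambda$ is concave and monotone on positive semidefinite matrices, and $d_\lambda(v\mathbf A)\le\max\{1,v\}\,d_\lambda(\mathbf A)$. Lemma 2(i) gives $\int\tau^s\mathbf G_{2\tau}\frac{d\tau}\tau\preceq C\mathbf H$. Let $\Lambda=\log(2/\tau_0)$, which lies in $[\log2,\,Cl_n]$. By Jensen's inequality,
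$$\int d_\lambda(\tau^s\mathbf G_{2\tau})\frac{d\tau}\tau\le\Lambda\,d_\lambda(C\mathbf H/\Lambda)\le Cl_n\,d_\lambda(\mathbf H).$$
By the choice of $\tau_0$, (11) is at most $C\omega^{2q}l_n\,n\tau_0^q$. Since $\omega^2\le4l_n$, this proves (1).

**Depth two.** Apply the result to the unit vectors $x_i\otimes x_i$ and the kernel with coefficients $(a_{2j})_{j\ge0}$, which satisfies $(\mathrm R_{1/2})$ by Lemma 1. If $\langle x,y\rangle\ge0$, then
$$|x\otimes x-y\otimes y|^2=(1+\langle x,y\rangle)|x-y|^2\ge|x-y|^2,$$
so $u$ remains Hölder. In the original variables this kernel is the even part of $k$, which is $\preceq k$. Passing to $k$ can only decrease $\|g\|$ and increase $d_\lambda$. ∎

## C Regret Upper Bound

### C.1 Supporting Lemmas for the Proof of Theorem 2

Define
$$V_t=\lambda I+\sum_{i<t}k_{x_i}\otimes k_{x_i},\qquad S_t=\sum_{i<t}\epsilon_ik_{x_i},\qquad\sigma_t(x)=\|k_x\|_{V_t^{-1}}=\sup_{f\ne0}\frac{|f(x)|}{\|f\|_{V_t}}.$$
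The function $-\ell_t$ is $L_b$-strongly convex and $U_b$-smooth with respect to $\|\cdot\|_{V_t}$.

**Lemma 3.** *For every $x$,*
$$\frac{\alpha(t)\sigma_t^2(x)}{2U_b}\le I_t(x)-\widehat f_t(x)\le\frac{\alpha(t)\sigma_t^2(x)}{L_b}.$$

*Proof.* Write $\alpha=\alpha(t)$. Since $\zeta(t)\ge1$ and $\ell_t(\widehat f_t)\ge\ell_t(f_{t,x})$,
$$I_t(x)\ge\max_f\Big\{f(x)-\frac{\ell_t(\widehat f_t)-\ell_t(f)}\alpha\Big\}\ge\widehat f_t(x)+\max_v\Big\{v(x)-\frac{U_b\|v\|_{V_t}^2}{2\alpha}\Big\}.$$
The last maximum equals $\alpha\sigma_t^2(x)/(2U_b)$.

For $v=f_{t,x}-\widehat f_t$, the two optimality conditions give $L_b\|v\|_{V_t}^2\le\alpha v(x)\le\alpha\sigma_t(x)\|v\|_{V_t}$. Hence $I_t(x)-\widehat f_t(x)\le v(x)\le\alpha\sigma_t^2(x)/L_b$. ∎

**Lemma 4.** *For every $g\in\mathcal H$,*
$$L_b\|\widehat f_t-g\|_{V_t}\le\|S_t\|_{V_t^{-1}}+U_b\Big(\sum_{i<t}(g-u)^2(x_i)+\lambda\|g\|^2\Big)^{1/2}.$$

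*Proof.* Let $v=\widehat f_t-g$. By strong concavity,
$$L_b\|v\|_{V_t}^2\le\langle\nabla\ell_t(g),v\rangle=\langle S_t,v\rangle+\sum_{i<t}\big(b'(u(x_i))-b'(g(x_i))\big)v(x_i)-\lambda\langle g,v\rangle.$$
Now use that $b'$ is $U_b$-Lipschitz and apply the Cauchy–Schwarz inequality. ∎

This lemma holds pathwise, so $g$ may depend on the data.

**Lemma 5** ([9, Theorem 1 and Lemma 11]; see [10] for Hilbert spaces). *With probability at least $1-\delta$, $\|S_t\|_{V_t^{-1}}^2\le\nu^2(\gamma+2\log(1/\delta))$ for all $t\le T$. Moreover, $\sum_{t\le T}\min\{1,\sigma_t^2(x_t)\}\le2\gamma$ always.*

### C.2 Proof of Theorem 2

Since $\psi$ is $1/L_b$-Lipschitz, $u$ is $(q,B/L_b)$-Hölder and $|u|\le(1+|b'(0)|)/L_b$. Also $\gamma\ge\log(1+\kappa(1))\ge c$, so the first round contributes at most $C\gamma$ to the regret.

Work on the event of Lemma 5. Fix $2\le t\le T$ and $x\in\mathcal X$. Apply Theorem 1 to $x_0=x$ and $x_1,\dots,x_{t-1}$. The right side of (1) is at most $C\beta^2$. By (1) and Lemma 4, the resulting $g$ satisfies
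$$\|\widehat f_t-g\|_{V_t}\le C\beta,\qquad|g(x)-u(x)|\le\frac{C\beta}{\sqrt{t-1}}.$$
Since $\sigma_t^2(x)\ge\kappa(1)/(\lambda+(t-1)\kappa(1))\ge c/(t-1)$, we conclude that
$$|\widehat f_t(x)-u(x)|\le C\beta\sigma_t(x)\qquad\text{for all }x\in\mathcal X.\tag{12}$$

Write $\alpha=\alpha(t)$. By (12), Lemma 3 and completing the square, as in [1, 4],
$$u(x_t^*)\le I_t(x_t^*)+\frac{C\beta^2}\alpha\le I_t(x_t)+\varepsilon+\frac{C\beta^2}\alpha\le u(x_t)+\varepsilon+\frac{C\beta^2}\alpha+C\alpha\sigma_t^2(x_t).$$
The regret in round $t$ is at most $\min\{1,U_b(u(x_t^*)-u(x_t))\}$. It is therefore at most
$$C\Big(\varepsilon+\frac{\beta^2}{\alpha(t)}+(1+\alpha(T))\min\{1,\sigma_t^2(x_t)\}\Big).$$
Summing and using Lemma 5 proves the first bound. For (3), use Lemma 1, $\vartheta=1$, and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Condition $(\mathrm R_s)$ entered only through Theorem 1, so the depth-two case follows as well. ∎

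## D Regret Lower Bounds

Throughout, $\lambda=1$, $a_0,a_1>0$, there is no noise, and $\alpha_0=\alpha(\lfloor T/2\rfloor)$. To *force* a context means to offer it as both arms. Rounds not otherwise specified are forced. The run is deterministic, so contexts chosen by inspecting it can be fixed in advance.

We use two elementary facts. A context played at least $N$ times has $\sigma_t^2\le1/N$. Also, $\|\langle\cdot,v\rangle^j\|\le|v|^j/\sqrt{a_j}$ whenever $a_j>0$.

### D.1 Supporting Lemmas

The first lemma handles schedules that explore too much.

**Lemma 6.** *If $\min\{\alpha_0,T\}\ge C$, then for every $M\ge1$, some instance of size $M+1$ has $\mathcal R(T)\ge c\min\{T,M\alpha_0\}$. Its reward is affine, has norm at most $C$, and is $(q,1)$-Hölder on the contexts for every $q\in(0,1]$.*

*Proof.* Take orthonormal contexts $e_0,\dots,e_M$ and $h(x)=\frac14+\frac12\langle x,e_0\rangle$. On these contexts, $u$ agrees with an affine function of norm at most $C$. Lemma 4 then gives $|\widehat f_t|\le C$.

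Force $e_0$ for $\lfloor T/2\rfloor$ rounds, so that $\sigma_t^2(e_0)\le3/T$ afterwards. If $e_j$ has been played at most $N$ times, the test function $\langle\cdot,e_j\rangle$ gives $\sigma_t^2(e_j)\ge1/(N+1/a_1)$. By Lemma 3, $e_j$ is strictly preferred to $e_0$ whenever
$$\frac1{2U_b(N+1/a_1)}>\frac{2C}{\alpha_0}+\frac3{L_bT}.$$
This holds for $N=\lfloor c\min\{\alpha_0,T\}\rfloor$. For $j=1,\dots,M$ in turn, offer $\{e_0,e_j\}$ for $N$ rounds, stopping at time $T$. Each such round has regret $\frac12$. ∎

The second lemma turns a linear constraint that the model nearly satisfies, but $u$ violates, into regret.

**Lemma 7.** *Let $z_1,\dots,z_n$ be distinct points on the unit circle of the first two coordinates. Let $h_0\in\mathcal H$ be a polynomial in these coordinates with $h_0(z_j)\in[\frac18,\frac78]$, and put $u_0=\psi\circ h_0$. Let $\Phi(f)=\sum_jc_jf(z_j)$ with $\sum_j|c_j|\le1$, and let $\|\Phi\|$ be its norm as a functional on $\mathcal H$. For some $g\in\mathcal H$, put*
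$$A=1+\|g\|+\sqrt T\max_j|g(z_j)-u_0(z_j)|.$$
*There is a constant $c_*>0$ such that, if*
$$\Delta\le\min\{c_*,|\Phi(u_0)|\}\qquad\text{and}\qquad\sqrt n\,A\,\big(\|\Phi\|+n/T\big)\le c_*\Delta,\tag{13}$$
*then some instance of size $3n$ has $\mathcal R(T)\ge cT\Delta$. Its reward is either affine or $h_0$ plus a linear function, and has norm at most $C\sqrt n(1+\|h_0\|)$.*

*Proof.* Let $N=\lfloor T/(12n)\rfloor$. By (13), $N\Delta$ exceeds any required constant when $c_*$ is small. If $\alpha_0>L_bN\Delta/16$, apply Lemma 6 with $M=n$. Assume from now on that $\alpha_0\le L_bN\Delta/16$.

Take $2n$ further coordinate vectors $y_j^\pm$, which we call the reference contexts. Add to $h_0$ a linear function of the new coordinates, so that the resulting reward $h$ satisfies
$$u(y_j^\pm)=u(z_j)\pm\Delta/4.$$
Then $h$ takes values in $(0,1)$ on the contexts and has the stated norm. Correct $g$ in the same way, so that it equals $u$ at the reference contexts. The corrected function has norm at most $C\sqrt n(1+\|g\|)$. Lemma 4 now gives $\|\widehat f_t\|\le C\sqrt nA$ for all $t\le T$.

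Force each of the $3n$ contexts $N$ times, which takes at most $T/4$ rounds. At every later time $t\le T/2$, three facts hold.

1. By (13), $|\Phi(\widehat f_t)|\le\Delta/2$. Hence some $j$ has $|\widehat f_t(z_j)-u(z_j)|\ge\Delta/2$.
2. For a reference context $y$, the function $\langle\cdot,y\rangle$ vanishes at all other contexts. Optimality of $\widehat f_t$ in this direction gives $N|b'(\widehat f_t(y))-h(y)|\le\|\widehat f_t\|/\sqrt{a_1}$. By (13), $|\widehat f_t(y)-u(y)|\le\Delta/16$.
3. By Lemma 3, $0\le I_t-\widehat f_t\le\Delta/16$ at every context.

Take $j$ as in the first fact. If $\widehat f_t(z_j)>u(z_j)$, offer $\{z_j,y_j^+\}$. Otherwise, offer $\{z_j,y_j^-\}$. In both cases the worse arm has the strictly larger index, and the round has regret at least $L_b\Delta/4$. ∎

### D.2 Proof of Theorem 3

Let $N=\lfloor T/(12M)\rfloor$, and define $r$ by $r^{2s}=1/N$. Since $T\ge CM$, we may assume $3r^2\le\frac12$. Take orthonormal vectors $z,e,y',e_1,\dots,e_{2M}$ and signs $\xi_1,\dots,\xi_{2M}$ that sum to zero. Define
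$$z_i=\sqrt{1-r^2-r^2/M}\;z+re_i+\frac{\xi_ir}{\sqrt M}\,e,\qquad y=\sqrt{1-r^2}\;z+re .$$
For $\Delta\in(0,1]$ chosen below, set
$$h(z_i)=\frac{1-\xi_ir^q}2,\qquad h(y)=\frac12,\qquad h(y')=\frac{1-\Delta}2 .$$
The points $z_i$ and $y$ are $r$-separated, and $y'$ is orthogonal to all of them. So $h$ is $(q,1)$-Hölder.

Force each of $z_1,\dots,z_{2M},y'$ exactly $N$ times. Then offer $\{y,y'\}$ until time $T/2$. We compute $\widehat f_t$ during this second phase, as long as $y$ has not been played.

Let $F=\sum_i\xi_ik_{z_i}$. Then $F(y')=0$ and $F(z_i)=\xi_i\mu$, where
$$\mu=\kappa(1)-\kappa(1-r^2)+M\big(\kappa(1-r^2)-\kappa(1-r^2-2r^2/M)\big).$$
Convexity of $\kappa$ on $[0,1]$ and Lemma 2(ii) give $0\le\mu\le3(\kappa(1)-\kappa(1-r^2))\le C/N$.

The inner product $\langle y,z_i\rangle$ is at least $1-3r^2$, and it is larger by $2r^2/\sqrt M$ when $\xi_i=1$ than when $\xi_i=-1$. Lemma 2(i) therefore gives
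$$F(y)\ge2\sqrt M\,r^2\,\kappa'(1-3r^2)\ge c\sqrt M/N.$$
Also, $\sigma_t^2(y')\le1/N$ and $\sigma_t^2(y)\le2\sigma_t^2(z_1)+2\|k_y-k_{z_1}\|^2\le C/N$.

For $b(z)=z^2/2$, the estimator is linear in the rewards. Split the rewards into $h_1=\frac12-\frac\Delta2\langle\cdot,y'\rangle$ and a remainder. By Lemma 4, the fit to $h_1$ has error at most $C/\sqrt N$ at $y$ and $y'$. The remainder equals $-\xi_ir^q/2$ at $z_i$ and $0$ at $y'$. The optimality condition shows that its fit is exactly
$$-\frac{r^q}{2(\mu+1/N)}\,F .$$
This function vanishes at $y'$ and is at most $-c_1\sqrt M\,N^{-\vartheta/2}$ at $y$, for a constant $c_1>0$.

Choose $\Delta=\min\{1,c_1\sqrt M\,N^{-\vartheta/2}\}$. By Lemma 3,
$$I_t(y')-I_t(y)\ge\frac\Delta2-\frac C{\sqrt N}-\frac{C\alpha_0}N .$$
Since $\Delta\sqrt N\ge\min\{\sqrt N,c_1\sqrt M\}$, the middle term is at most $\Delta/8$ when $M$ and $T/M$ are large enough.

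If $\alpha_0\le c_2N\Delta$ for a small constant $c_2$, the learner plays $y'$ throughout the second phase, and $\mathcal R(T)\ge cT\Delta$. Otherwise, Lemma 6 gives an instance with regret at least $c\min\{T,MN\Delta\}\ge cT\Delta$. Finally,
$$T\Delta\ge c\min\{T,M^{(1+\vartheta)/2}T^{1-\vartheta/2}\}.\qquad\blacksquare$$

### D.3 Proof of Theorem 4

We begin with two observations used in parts (a) and (c).

First, for a non-Gaussian exponential family, $\psi$ is real analytic and does not extend to an entire function. Indeed, $e^b$ is a Laplace transform that is finite on $\mathbb R$, so it is entire and $b'$ is meromorphic on $\mathbb C$. Since $b''>0$ on $\mathbb R$, $\psi$ is real analytic. An entire extension would satisfy $b'\circ\psi=\mathrm{id}$ on $\mathbb C$. It would be injective, hence affine, and $b$ would be quadratic.

Second, for an integer $p\ge1$, let $z_j=(\cos(\pi j/p),\sin(\pi j/p))$ for $0\le j<2p$, and put
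$$\Phi_p(f)=\frac1{2p}\sum_{j=0}^{2p-1}(-1)^jf(z_j).$$
In terms of the angle $\varphi$, we have $\Phi_p(e^{im\varphi})=1$ if $m$ is an odd multiple of $p$, and $\Phi_p(e^{im\varphi})=0$ otherwise.

**Part (a).** By Lemma 1, every $k_x$ is an even function plus a linear function. Thus $\Phi_3$ vanishes on $\mathcal H$. Since $\psi$ is not a polynomial, some $v_0\in(\frac14,\frac34)$ has $\psi'''(v_0)\ne0$. Let $x^{(1)}$ denote the first coordinate and take $h_0(x)=v_0+vx^{(1)}$. Then
$$\Phi_3(u_0)=\frac{\psi(v_0+v)-2\psi(v_0+\frac v2)+2\psi(v_0-\frac v2)-\psi(v_0-v)}6=\frac{\psi'''(v_0)}{24}v^3+o(v^3).$$
Fix $v\in(0,\frac18]$ for which this is nonzero. Apply Lemma 7 with $n=6$, $g=0$, and a constant $\Delta$. Since $A\le C\sqrt T$ and $\|\Phi_3\|=0$, condition (13) holds for all large $T$.

**Part (b).** Fix an integer $p>s$. Define $\varphi$ by $\varphi^s=c_3/\sqrt T$, where $c_3$ is a small constant. For $0\le j\le p$, let $z_j=(\cos j\varphi,\sin j\varphi)$, and put
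$$\Phi(f)=2^{-p}\sum_{j=0}^p(-1)^j\binom pjf(z_j).$$
If $X_j$ is a sum of $j$ independent uniform signs, then $\cos^j\theta=\mathbb E\,e^{iX_j\theta}$ and $\mathbb EX_j^{2p}\le Cj^p$. By Lemma 2(ii),
$$\|\Phi\|^2=\sum_ja_j\,\mathbb E\sin^{2p}(X_j\varphi/2)\le C\sum_ja_j\min\{1,(j\varphi^2)^p\}\le C\varphi^{2s}.$$

Let $\chi$ be a smooth function supported in $[-1,1]$, with $\chi(0)=1$ and $|\chi'|\le2$. Define $b$ through
$$\psi(v)=v+\frac\varphi{32}\,\chi\Big(\frac{8(v-1/2)}\varphi\Big).$$
Then $\frac12\le\psi'\le\frac32$, so $\frac23\le b''\le2$. For large $T$ we also have $b'(0)=0$.

Take $g=h_0=\frac12+\frac14x^{(2)}$. For large $T$, the difference $u_0-h_0$ equals $\varphi/32$ at $z_0$ and vanishes at $z_1,\dots,z_p$. Therefore
$$A\le C+\sqrt T\varphi,\qquad|\Phi(u_0)|\ge2^{-p}\varphi/32-C\varphi^s\ge\Delta:=2^{-p}\varphi/64.$$
Since $s>1$, we have $\sqrt T\varphi\to\infty$. The left side of the second inequality in (13) is thus at most $(Cc_3+o(1))\varphi$. For small $c_3$, Lemma 7 gives $\mathcal R(T)\ge cT\varphi\ge cT^{1-1/(2s)}$.

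**Part (c).** Let $U_m$ be the Fourier coefficients of the even function $\varphi\mapsto\psi(\frac12+\frac14\cos\varphi)$. Define $w$ by $\limsup_m|U_m|^{1/m}=e^{-w}$. Real analyticity gives $w>0$. Also $w<\infty$, since otherwise the corresponding Chebyshev series would extend $\psi$ to an entire function.

Infinitely many $m$ satisfy $|U_m|\ge e^{-2wm}$, whereas $\sum_{|l|\ge3}|U_{lm}|=O(e^{-2.7wm})$. Hence
$$\Big|\sum_{l\text{ odd}}U_{lm}\Big|\ge e^{-2wm}\qquad\text{for infinitely many }m.\tag{14}$$

Choose $w_0>0$ with $a_j\le Ce^{-w_0j}$, and fix an even integer $D\ge8w/(w_0\epsilon)$. Let $h_0$ be the polynomial in $x^{(1)}$ that equals $\frac12+\frac14\cos D\varphi$ on the circle. It is even, so it belongs to $\mathcal H$.

For $m$ as in (14), take
$$\Phi=\Phi_{Dm},\qquad T=\lceil e^{w_0Dm/2}\rceil,\qquad\Delta=e^{-2wm}\ge T^{-\epsilon/2}.$$
Then $n=2Dm\le C\log T$, and $|\Phi(u_0)|\ge\Delta$ by (14). The functional $\Phi$ annihilates polynomials of degree below $Dm$, so
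$$\|\Phi\|^2\le\sum_{j\ge Dm}a_j\le C/T^2.$$
With $g=0$, the left side of the second inequality in (13) is at most $C(\log T)^{3/2}/\sqrt T=o(\Delta)$. Lemma 7 gives $\mathcal R(T)\ge cT^{1-\epsilon/2}$, which exceeds $T^{1-\epsilon}$ for large $m$. ∎
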